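\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Credible Announcements and the Price of a Diagnostic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evaluator who privately knows task difficulty may buy an ability diagnostic and make an unverifiable announcement before the result arrives. Returns to effort follow a log-concave threshold technology, difficulty is uniform, and undiagnosed agents do not work. With symmetric single-peaked ability, there is an equilibrium in which every task diagnosed under transparency is diagnosed and each announcement places difficulty in an interval of bounded length. Yet in any equilibrium with finitely many interval announcements and less than universal adoption, the diagnostic is worth at most a constant multiple of its price to every buyer. One constant serves for all single-peaked ability densities. Within this class of equilibria, when the range of tasks is wide, both parties can be better off with a costly diagnostic than with a free one.
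\end{abstract}

\section{Introduction}
\label{sec:introduction}

An instructor who hands out a placement test usually says something about the course first. A manager who orders a skills audit describes the project it is meant for. Neither statement can be checked, and both speakers would like the listener to work hard. But they speak before they know the result. Describing the task as advanced will motivate an agent who turns out to be strong and discourage one who turns out to be weak. A pending diagnostic therefore gives words a consequence.

We ask how much an evaluator can credibly say while a diagnostic is pending, and what the diagnostic is then worth to her.

The question comes from \citet{IL2025}. In their model, with two tasks and two abilities, buying a costly diagnostic reveals that the task is difficult, whereas an announcement cannot. They consider the announcement only as a replacement for the diagnostic. We let the evaluator use both. We keep their perfect diagnostic, its fixed price, and their threshold technology, under which effort matters most for the agent nearest the requirement. Difficulty and ability become continuous. In the baseline, difficulty is uniform, ability has a single-peaked density, and nobody works without a result.

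We show first that the two instruments together communicate a great deal. If ability is symmetric, there is an equilibrium in which every task that would be diagnosed under public difficulty is diagnosed, and every buyer places her task in an interval whose length is bounded by the technology alone (Theorem~\ref{thm:existence}). The price may be zero. Every evaluator is tempted to say that her task suits a more common ability than it does, and the intervals offset this temptation by growing longer toward the modal ability.

Our main result measures what that vagueness costs. Consider any equilibrium in which buyers sort into finitely many intervals and some tasks go undiagnosed. If the price is \(K\), the gross value of the diagnostic to \emph{every} buyer lies between \(K\) and \(\chi K\), where \(\chi\) depends only on the technology and the agent's effort threshold (Theorem~\ref{thm:value}). The constant does not depend on the ability density, the range of tasks, or the number of announcements. When effort is sufficiently costly, every equilibrium with some effort and finitely many announcements takes the interval form.

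One expects the marginal buyer to value a good at its price. One does not expect nearly the same of all the other buyers, and under public difficulty it is false: a task that suits a thousand times as many agents makes the diagnostic about a thousand times as valuable. Under hidden difficulty, all but a bounded factor of that advantage is spent on deterring imitation. It follows that cheap diagnostics are of little use. With symmetric ability and a wide range of tasks, both parties prefer an equilibrium with a positive price, counted as a real cost, to every interval equilibrium with a free diagnostic.

Two further results complete the picture. When each task suits a narrow range of abilities, we obtain a limiting formula for the length of each announced interval (Theorem~\ref{thm:law}). And when the diagnostic is mandatory, motivating announcements exist for any strictly log-supermodular returns, convex effort cost, and ability distribution, provided that each task would motivate somebody (Theorem~\ref{thm:general}).

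The paper belongs first to the literature on informed principals who motivate agents \citep{BT2003,IL2025}. \citet{Meng2026} also studies a teacher's cheap talk, but about the date of a test. That a costly action can enlarge the scope of cheap talk is known from \citet{ASB2000}. Here the size of the expenditure is not chosen, and we bound the value of all the communication that follows it.

The source of credibility is also familiar. Talk can be informative when different receivers react in different ways \citep{FG1989,Seidmann1990,Watson1996}, or when a message trades one dimension against another \citep{CH2007}. \citet{CDK2013} show that recommendations are then distorted toward attractive options, and \citet{LR2020} show that a sender with state-independent preferences gains credibility by degrading her most attractive messages. Our evaluator does so too. Her preferences depend on the task, however, so equilibrium does not equate payoffs across types. Theorem~\ref{thm:value} shows that they are nevertheless equated up to a constant.

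Finally, our equilibria are partitions in the manner of \citet{CS1982}, with a bias that points toward an interior state, as in \citet{MS1991} and \citet{Gordon2010}. The use of a fixed point over possibly coincident cutoffs follows Gordon. The adoption property in Theorem~\ref{thm:existence} is an analogue of the ``no incentive to separate'' condition of \citet{CKS2008}, and Theorem~\ref{thm:law} is a counterpart of the small-bias approximation of \citet{Dilme2022}. In those models the receiver chooses a point on a line. Here an announcement determines a band of abilities that work. The band has a width as well as a position, and vagueness can shrink it to nothing. This is why an arbitrarily strong temptation to misreport can be offset, and why offsetting it is so expensive.

\medskip
Section~\ref{sec:model} sets out the model and Section~\ref{sec:bands} describes the agent's response. Section~\ref{sec:hidden} contains the existence theorem and the bound on value. Section~\ref{sec:law} treats specialized tasks, Section~\ref{sec:general} general returns, and Section~\ref{sec:welfare} welfare. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains the proofs.

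\section{Environment}
\label{sec:model}

The model needs enough tasks for an announcement to be more or less precise, and enough abilities for its audience to be more or less large.

\subsection{Tasks, abilities, and returns}

An evaluator (she) observes the difficulty \(t\) of a task, drawn uniformly from \([-L,L]\). An agent (he) has ability \(\theta\in\mathbb R\), drawn independently from a density \(f\). Neither initially knows \(\theta\). Effort \(e\in\{0,1\}\) costs the agent \(c\) and raises the probability of success by \(g(\theta-t)\). Success is worth one to the evaluator and \(v\) to the agent, who therefore works when his expected return exceeds \(x\equiv c/v\). We measure all payoffs relative to those with no diagnostic and no effort.

\begin{assumption}[Threshold returns]
\label{ass:returns}
The function \(g\) is positive, even, and twice continuously differentiable, with \(g''\) bounded and \((\log g)''<0\). Moreover \(0<x<a\equiv g(0)\).
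\end{assumption}

For example, let success have probability \(\Phi(\theta-t+\gamma(e-\frac12))\), with \(\Phi\) normal or logistic. Then \(g(z)=\Phi(z+\gamma/2)-\Phi(z-\gamma/2)\) has the stated properties. Restricting \(t\) and \(\theta\) to the same two values gives the crossing matrix of \citet{IL2025}. In general, write \(\gamma=\int g\) and define \(w>0\) by \(g(w)=x\).

\subsection{Announcements and timing}

The diagnostic has a fixed price \(K\geq0\). Play proceeds as follows.
\begin{enumerate}[label=(\arabic*)]
\item The evaluator observes \(t\).
\item She publicly decides whether to buy the diagnostic and makes a costless, unverifiable announcement.
\item If she has bought it, the diagnostic publicly reveals \(\theta\).
\item The agent chooses effort.
\end{enumerate}
By an equilibrium we mean a Perfect Bayesian equilibrium that uses finitely many announcements. No bound is placed on their number. A task whose evaluator buys is called a \emph{buyer}.

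\subsection{The population}

\begin{assumption}[No effort without a result]
\label{ass:idle}
For every \(t\), \(\int g(\theta-t)f(\theta)\dd\theta<x\).
\end{assumption}

This holds whenever ability is dispersed enough that \(\gamma\sup f<x\). An evaluator who does not buy then obtains zero, whatever the agent believes.

\begin{assumption}[Single-peaked ability]
\label{ass:peak}
The density \(f\) is positive, nondecreasing on \((-\infty,\theta^*]\), and nonincreasing on \([\theta^*,\infty)\), for some \(\theta^*\).
\end{assumption}

The bound on value needs nothing more. For existence at a given price we strengthen this assumption.

\begin{assumption}[Symmetric ability]
\label{ass:symmetric}
The density \(f\) is continuous, even, and strictly decreasing in \(|\theta|\).
\end{assumption}

\section{Announcements and motivation}
\label{sec:bands}

We first explain why the announcement must precede the result, and then describe who responds to it.

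\subsection{Why the order matters}

Once the result is known, evaluators on all tasks prefer whichever announcement is most likely to induce effort. The agent can then rely only on the purchase itself, which cannot single out more than a limited set of tasks.

\begin{proposition}
\label{prop:silent}
Under Assumptions~\ref{ass:returns} and~\ref{ass:idle}, suppose announcements are unavailable or can be made only after the result. In any equilibrium in which effort occurs with positive probability, the diagnostic is bought with probability at most \(\gamma/(2Lx)\).
\end{proposition}

Before the result, an announcement amounts to a choice of which abilities to motivate, and evaluators on different tasks disagree about that choice.

\begin{example}
Take two tasks and two abilities, with return \(0.8\) for the matched pairs, \(0.2\) for the others, and \(x=0.5\). Let the diagnostic be mandatory and let high ability have probability \(0.75\). If announcements are believed, the easy evaluator obtains \(0.25\times0.8=0.2\) by telling the truth and \(0.75\times0.2=0.15\) by lying. The difficult evaluator obtains \(0.6\) and \(0.05\). Both tell the truth. If high ability has probability \(0.9\), the easy evaluator's payoffs become \(0.08\) and \(0.18\), and she lies to reach the larger audience.
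\end{example}

\subsection{Bands of abilities}

Suppose the agent believes that \(t\) is uniform on an interval with midpoint \(m\) and length \(\ell\). His expected return is \(h_\ell(\theta-m)\), where
\[
h_\ell(z)=\int_{-1/2}^{1/2}g(z+\ell y)\dd y .
\]
Define \(\bar\ell\) by \(h_{\bar\ell}(0)=x\). For \(\ell<\bar\ell\), define \(r(\ell)>0\) by \(h_\ell(r(\ell))=x\), and otherwise set \(r(\ell)=0\). Up to a null set, the abilities that work form the \emph{band} \([m-r,m+r]\).

Write \(p=r+\ell/2\) and \(q=r-\ell/2\). The interval \([t,t+\ell]\) has band \([t-q,t+p]\), and the interval \([t-\ell,t]\) has band \([t-p,t+q]\). The gross gains of task \(t\) from these two announcements are, respectively,
\begin{equation}
\label{eq:upm}
u^{+}(t,\ell)=\int_{-q}^{p}g(z)f(t+z)\dd z,
\qquad
u^{-}(t,\ell)=\int_{-q}^{p}g(z)f(t-z)\dd z .
\end{equation}
Each is a weighted average of \(f\) multiplied by
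\[
A(\ell)\equiv\int_{-q}^{p}g(z)\dd z .
\]

\begin{lemma}
\label{lem:bands}
Under Assumption~\ref{ass:returns}, \(r\) is well defined and continuous, and it is continuously differentiable on \([0,\bar\ell)\), with \(r(0)=w\) and \(r'(0)=0\). For \(0<\ell<\bar\ell\),
\[
|q|<p,\qquad q<w<p,\qquad q'<0,\qquad A'<0 .
\]
\end{lemma}

Thus \(A\) measures the effectiveness of an announcement. It falls from \(A(0)\) to zero as the length of the interval rises to \(\bar\ell\). Put \(D\equiv w+\bar\ell\). Since \(p=q+\ell<D\), every ability in a nontrivial band is within \(D\) of every task in the corresponding interval.

If difficulty is public, the gross value of the diagnostic is
\[
V(t)\equiv u^{\pm}(t,0)=\int_{-w}^{w}g(z)f(t+z)\dd z,
\]
and it is bought only if \(V(t)\geq K\).

\subsection{Interval equilibria}

In an \emph{interval equilibrium} the buyers form, up to a null set, finitely many nonoverlapping intervals of positive length, each with its own announcement. We call these intervals \emph{cells}. Adjacent cells of lengths \(\ell\) and \(\tilde\ell\), meeting at \(t\), must satisfy
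\begin{equation}
\label{eq:indiff}
u^-(t,\ell)=u^+(t,\tilde\ell).
\end{equation}
We write \(U(t)\) for a buyer's gross gain and \(M(t)\) for the probability that the agent works after her announcement.

An announcement could in principle pool two distant groups of tasks and motivate two separate bands. When effort is costly, such an announcement motivates nobody.

\begin{proposition}
\label{prop:interval}
There is \(\bar x<a\), depending only on \(g\), with the following property. Under Assumptions~\ref{ass:returns}--\ref{ass:peak} and \(x>\bar x\), every equilibrium in which effort occurs with positive probability has the outcome of an interval equilibrium.
\end{proposition}

The results below do not require \(x>\bar x\).

\section{Hidden task difficulty}
\label{sec:hidden}

We now determine what can be said in equilibrium and what saying it is worth.

\subsection{Credible announcements}

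An announcement nearer the modal ability reaches a denser part of the population. It must be less effective if the neighboring tasks are not to imitate it.

\begin{proposition}
\label{prop:vague}
Under Assumptions~\ref{ass:returns}--\ref{ass:symmetric}, consider an interval equilibrium in which effort occurs. If two cells meet at \(t<0\), the right one is strictly longer. If they meet at \(t>0\), the left one is strictly longer.
\end{proposition}

The cells never need to grow beyond \(\bar\ell\), because an announcement of nearly that length motivates almost nobody. This leaves room for communication however steep the density is.

\begin{theorem}
\label{thm:existence}
Under Assumptions~\ref{ass:returns}--\ref{ass:symmetric}, for every price \(0\leq K<V(0)\) there is an interval equilibrium in which:
\begin{enumerate}[label=(\roman*)]
\item the buyers form a symmetric interval containing every task with \(V(t)\geq K\);
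\item every cell is shorter than \(\bar\ell\), so every buyer induces effort with positive probability.
\end{enumerate}
\end{theorem}

Since \(V\) peaks at zero, the theorem covers every price at which some evaluator strictly wants to buy under transparency. Part~(i) says that hiding difficulty need not cost a single adoption. Announcements are essential for this: without them, Proposition~\ref{prop:silent} limits useful diagnosis to a set of tasks of measure \(\gamma/x\), however large \(L\) is. The theorem does not assert uniqueness.

\subsection{The value of a diagnostic}

Adoption can be as wide as under transparency, but its value can be far lower. Let
\[
\varepsilon\equiv a\min_{t\in[-L,L]}\Prb(|\theta-t|\leq D).
\]
This number is small whenever some possible task suits almost nobody.

\begin{theorem}
\label{thm:value}
Under Assumption~\ref{ass:returns} there is a constant \(\chi\), depending only on \(g\) and \(x\), with the following property. For every \(f\) satisfying Assumptions~\ref{ass:idle} and~\ref{ass:peak}, every \(L\), every \(K\geq0\), and every interval equilibrium:
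\begin{enumerate}[label=(\roman*)]
\item if a positive measure of tasks do not buy, every buyer has
\[
K\leq U(t)\leq\chi K
\qquad\text{and}\qquad
\frac Ka\leq M(t)\leq\frac{\chi K}{x};
\]
\item if all tasks buy, every buyer has \(K\leq U(t)\leq\chi\varepsilon\).
\end{enumerate}
\end{theorem}

No such bound holds for the public value \(V(t)\), which does not depend on the price or on what other tasks are possible.

Incentive compatibility alone shows that \(U\) changes by a bounded factor from one cell to the next. That gives a bound exponential in the number of cells, and there can be arbitrarily many. The proof instead shows that value can rise only by using up effectiveness. Let cell \(i\) have length \(\ell_i\) and endpoint values \(U_{i-1}\) and \(U_i\), and let it adjoin cell \(i-1\) on its left. Where the density is rising,
\begin{equation}
\label{eq:key}
\frac{U_i}{U_{i-1}}-1\leq C\,\big[A(\ell_{i-1})-A(\ell_i)\big],
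\end{equation}
with \(C\) independent of \(f\). The right side telescopes, and the whole stock of effectiveness is \(A(0)\). Value can therefore grow by at most the factor \(\exp(CA(0))\) over these cells, whatever happens to the density.

\section{Specialized tasks}
\label{sec:law}

When each task suits only a narrow range of abilities, the length of every announcement can be computed. Replace \(g(z)\) by \(g(z/\sigma)\) and let \(\sigma\to0\). Gains are then of order \(\sigma\), so we set \(K=\sigma k\) and write the length of a cell as \(\sigma\ell\). The functions \(p\), \(q\), and \(A\) continue to refer to the unscaled \(g\). Define
\[
\kappa(\ell)=\frac{2}{\ell A(\ell)}\int_{-q}^{p}z\,g(z)\dd z,
\qquad
\Psi(\ell)=\exp\int_0^\ell\frac{A'(y)}{\kappa(y)A(y)}\dd y .
\]
The function \(\Psi\) depends only on \(g\) and \(x\), and falls strictly from one to zero on \([0,\bar\ell)\).

\begin{theorem}
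\label{thm:law}
Suppose Assumptions~\ref{ass:returns} and~\ref{ass:symmetric} hold, \(f\) is continuously differentiable, and \(A(0)f(L)<k<A(0)f(0)\). As \(\sigma\to0\), every cell of every interval equilibrium, with midpoint \(m\) and length \(\sigma\ell\), satisfies
\[
f(m)\Psi(\ell)\leq\frac{k}{A(0)}+o(1).
\]
In the equilibria of Theorem~\ref{thm:existence},
\begin{equation}
\label{eq:law}
f(m)\Psi(\ell)=\frac{k}{A(0)}+o(1).
\end{equation}
The error terms are uniform over cells and equilibria.
\end{theorem}

The equilibria of Theorem~\ref{thm:existence} are thus, in the limit, the most precise interval equilibria. Their precision at a task depends only on the ratio of the price to the density of agents suited to it. Raising the price removes the tasks at the edges and sharpens every remaining announcement.

The density becomes almost flat across any one band, so the local temptation to misreport vanishes. The loss of effectiveness does not, because it accumulates over all the cells between a task and the marginal buyer.

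\section{General returns and continuous effort}
\label{sec:general}

The bound on value uses the threshold technology and uniform difficulty. The credibility of announcements requires neither.

Let \(t\) have a positive continuous density on a compact interval, and let \(\theta\) have any distribution \(\pi\) on \(\mathbb R\). Effort \(e\in[0,1]\) raises success by \(e\Delta(t,\theta)\) and costs \(v\psi(e)\). The function \(\psi\) is continuous and convex, with \(\psi(0)=0\) and \(\psi'(0)=x\). Binary effort is the case \(\psi(e)=xe\), with \(e\) read as a probability. The return \(\Delta\) is continuous, takes values in \((0,1]\), and is strictly log-supermodular: for \(t>s\), the ratio \(\Delta(t,\theta)/\Delta(s,\theta)\) is strictly increasing in \(\theta\). The baseline return \(g(\theta-t)\) has this property.

\begin{theorem}
\label{thm:general}
In this environment, suppose the diagnostic is mandatory and \(\pi\{\theta:\Delta(t,\theta)>x\}>0\) for every \(t\). There is an interval equilibrium in which every announcement induces positive effort with positive probability.
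\end{theorem}

If the prior expected return is below \(x\) at every ability, a diagnostic without announcements motivates nobody, so this equilibrium must be informative. In the uniform-quadratic model of \citet{CS1982}, a large enough bias ends communication. Here no imbalance in the population does, provided that every task suits somebody.

\section{Welfare and empirical implications}
\label{sec:welfare}

We return to the baseline model and ask what the price does.

\subsection{Welfare}

Under public difficulty a lower price can only help both parties. Under hidden difficulty it admits tasks that suit almost nobody. Their neighbors must become vague to deter imitation, and the effect is passed on from cell to cell.

\begin{corollary}
\label{cor:price}
Under Assumptions~\ref{ass:returns}--\ref{ass:symmetric}, fix \(K_0\in(0,V(0))\). For all sufficiently large \(L\), there is an interval equilibrium at price \(K_0\) that both players strictly prefer ex ante to every interval equilibrium at any price in \([0,\varepsilon]\).
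\end{corollary}

The comparison is net of the price, none of which is returned to either player. A subsidy that makes the diagnostic free can thus harm both of them even if somebody else pays for it.

\subsection{Empirical content}

Interval equilibria carry three predictions.
\begin{enumerate}[label=(\roman*)]
\item \textit{Precision.} With symmetric ability, tasks pitched at the typical agent are described more vaguely than remedial or advanced ones.
\item \textit{Response.} When adoption is incomplete, the share of diagnosed agents who work varies across tasks by a bounded factor, however much the share suited to the task varies.
\item \textit{Price.} When adoption is incomplete, that share is of the order of the price. Under public difficulty, the share among diagnosed agents does not depend on the price.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

A pending diagnostic lets an evaluator speak credibly about a task, because any description motivates some abilities at the expense of others. The descriptions that would reach the most agents must then be blurred. In interval equilibria with incomplete adoption, the blurring leaves every buyer with a value proportional to the price, up to a constant fixed by the technology and the cost of effort.

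The bound has limits. It is proved for uniform difficulty and single-peaked ability, and we have not tried to find the best constant. It covers all equilibria with finitely many announcements when \(x>\bar x\). For lower effort costs, we do not know whether announcements that pool distant tasks can escape it.

\appendix

\section{Proofs}
\label{app:proofs}

We begin with two tools. The first is the standard sign-change argument for totally positive kernels \citep{Karlin1968}. Its first two parts apply both in the baseline and in Section~\ref{sec:general}.

\begin{lemma}
\label{lem:sorting}
\begin{enumerate}[label=(\roman*)]
\item Let a finite signed measure \(\xi\) be nonpositive below \(\theta_0\) and nonnegative above it. Then \(\int\Delta(t,\theta)\dd\xi(\theta)/\Delta(t,\theta_0)\) is nondecreasing in \(t\), and strictly increasing unless \(\xi\) is concentrated at \(\theta_0\).
\item Take a string of adjacent cells, each followed by a best response of the agent. If every interior cutoff task is indifferent between its two cells, every task in the string weakly prefers its own cell. Tasks to the left of the string weakly prefer the first cell, and tasks to the right the last.
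\item Under Assumptions~\ref{ass:returns} and~\ref{ass:peak}, for any bounded interval \(B\) of positive length, \(u(t)=\int_Bg(\theta-t)f(\theta)\dd\theta\) is first strictly increasing and then strictly decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) holds because \(\Delta(t,\theta)/\Delta(t,\theta_0)\) is strictly increasing in \(t\) for \(\theta>\theta_0\) and strictly decreasing for \(\theta<\theta_0\).

For part~(ii), let \(I\) and \(J\) be adjacent cells with \(I\) on the left, with expected returns \(h_I,h_J\) and efforts \(e_I,e_J\). Integrating the log-supermodularity inequality over \(I\times J\) shows that \(h_J/h_I\) is strictly increasing. A strictly higher return elicits weakly more effort, so \(e_J-e_I\) is nonpositive below some \(\theta_0\in[-\infty,\infty]\) and nonnegative above it. If \(\theta_0\) is infinite, indifference at the cutoff forces \(e_J=e_I\) almost surely. Otherwise part~(i) applies. In both cases all tasks above the cutoff weakly prefer \(J\), and all tasks below it weakly prefer \(I\). Chaining these comparisons proves the claim.

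For part~(iii), let \(\varphi=f\mathbf 1_B\). Integration by parts gives \(u'(t)=\int g(\theta-t)\dd\varphi(\theta)\). Since \(\varphi\) rises from zero and then falls to zero, the strict form of part~(i) applies to \(-\mathrm d\varphi\). Hence \(u'\) has at most one zero and can change sign only from positive to negative. It does so, because \(u\) is positive and vanishes at both infinities.
\end{proof}

\begin{lemma}
\label{lem:fixed}
Divide a compact interval into closed cells \(0,\dots,N\), in order, allowing cells of zero length. For each \(j\), let \(u_j(t)\) be jointly continuous in \(t\) and the vector of lengths. The lengths can be chosen so that
\begin{equation}
\label{eq:balanced}
u_j(t)\geq u_{j'}(t)
\quad\text{if cells \(j\) and \(j'\) contain \(t\) and cell \(j\) has positive length.}
\end{equation}
\end{lemma}

\begin{proof}
Let \(t_j\) be the right endpoint of cell \(j\). Put \(P_0=0\) and \(P_{j+1}=P_j+u_{j+1}(t_j)-u_j(t_j)\). Map each vector of lengths to the set of length vectors supported on the maximizers of \(P_j\). This correspondence on a simplex has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. If cells \(j\) and \(j'\) both contain \(t\), all cutoffs between them equal \(t\), and so \(P_j-P_{j'}=u_j(t)-u_{j'}(t)\). At the fixed point, \(P_j\) is maximal whenever cell \(j\) has positive length.
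\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:silent}]
Let \(\zeta(t)\) be the purchase probability. After a result \(\theta\), every buyer chooses an announcement that maximizes the probability of effort. That probability is therefore the same after all announcements in use. For some \(\theta\) it is positive, so the expected return is at least \(x\) after each of them, and hence on average. Thus \(x\int\zeta\leq\int\zeta(t)g(\theta-t)\dd t\leq\gamma\). Divide by \(2Lx\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bands}]
The function \(h_\ell(z)\) is continuously differentiable and even in each argument. For \(z>0\) it has a strictly negative derivative in \(z\), and it tends to zero as \(z\to\infty\). Also \(h_\ell(0)\) falls strictly from \(a\) to zero as \(\ell\) increases. Hence \(\bar\ell\) and \(r\) are well defined, \(r\) is continuous, and \(r(0)=w\). The implicit function theorem gives differentiability, and evenness in \(\ell\) gives \(r'(0)=0\).

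Let \(0<\ell<\bar\ell\). Then \(|q|<p\), since \(r\) and \(\ell\) are positive. The definition of \(r\) says that the average of \(g\) on \([q,p]\) is \(x\). The minimum of \(g\) there is attained at \(p\), so \(p>w\). Also \(q<w\), since otherwise the average would be below \(x\). Differentiating \(p-q=\ell\) and \(\int_q^pg=x\ell\) gives
\[
p'=\frac{g(q)-x}{g(q)-g(p)},
\qquad
q'=\frac{g(p)-x}{g(q)-g(p)}<0,
\]
and therefore
\[
A'=g(p)p'+g(q)q'=\frac{2g(p)g(q)-x\,[g(p)+g(q)]}{g(q)-g(p)} .
\]
By Jensen's inequality and concavity of \(\log g\), the average of \(g\) on \([q,p]\) is at least \(\sqrt{g(p)g(q)}\). This strictly exceeds the harmonic mean of \(g(p)\) and \(g(q)\), so \(A'<0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
We first show that every belief motivates an interval of abilities. Choose \(\delta,c_1,c_2>0\) with \(g''\leq-c_1\) on \([-3\delta,3\delta]\) and \(g''\leq c_2\) everywhere. Choose \(\bar x<a\) so that, for \(x>\bar x\),
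\[
\eta\equiv\frac{a-x}{a-g(\delta)}<\min\Big\{\frac12,\frac{c_1}{c_1+c_2}\Big\}.
\]
For a belief \(\mu\), let \(h(\theta)=\int g(\theta-t)\dd\mu(t)\). If \(h(\theta)\geq x\), then \(\mu\) puts mass at least \(1-\eta>1/2\) within \(\delta\) of \(\theta\). Any two such abilities are therefore within \(2\delta\) of each other, and between them \(h''\leq-c_1(1-\eta)+c_2\eta<0\). So \(\{h\geq x\}\) is empty or a bounded interval, with \(h>x\) in its interior.

Now consider the announcements that buyers make with positive probability. Since effort occurs, one of their bands has positive length. Since \(f\) and \(g\) are positive, all of them do, and none is strictly contained in another. The difference between the indicators of two distinct bands thus changes sign once. By Lemma~\ref{lem:sorting}(i), the tasks that prefer one to the other lie on one side of a cutoff, and at most one task is indifferent. By Lemma~\ref{lem:sorting}(iii), the tasks that prefer a given band to not buying form an interval, and at most two are indifferent. Each band is therefore chosen by an interval of tasks, up to a null set. Merge announcements with the same band. That band remains a best response to the merged belief, which gives an interval equilibrium with the same outcome.
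\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vague}]
Since effort occurs and \(g>0\), every cell induces effort and is shorter than \(\bar\ell\). For \(t\leq0\) and \(0<\ell<\bar\ell\), we claim that
\begin{equation}
\label{eq:decreasing}
\partial_\ell u^-(t,\ell)=g(p)f(t-p)\,p'+g(q)f(t+q)\,q'<0 .
\end{equation}
If \(p'\leq0\), this follows from \(q'<0\). If \(p'>0\), use \(f(t-p)\leq f(t+q)\), which holds because \(|q|<p\), to bound the derivative by \(f(t+q)A'<0\).

For \(t<0\), moreover,
\[
u^+(t,\ell)-u^-(t,\ell)=\int_{|q|}^{p}g(z)\,[f(t+z)-f(t-z)]\dd z>0 .
\]
Equation~\eqref{eq:indiff} then gives \(u^-(t,\ell)>u^-(t,\tilde\ell)\), so \(\ell<\tilde\ell\) by \eqref{eq:decreasing}. The case \(t>0\) follows by reflection.
\end{proof}

The next two proofs use one more identity. For a cell with midpoint \(m\) and length \(\ell\), the gain of its right endpoint minus the gain of its left endpoint is
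\begin{equation}
\label{eq:across}
\int_0^{r}\big[g(z-\ell/2)-g(z+\ell/2)\big]\big[f(m+z)-f(m-z)\big]\dd z ,
\end{equation}
and the first bracket is positive for \(z>0\).

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
The function \(V\) is even and strictly decreasing in \(|t|\). Indeed, it is a positive mixture of the functions \(\int_{-y}^{y}f(t+z)\dd z\), each of which has those properties. It suffices to treat \(K>0\): at a price in \((0,V(L))\) the theorem gives an equilibrium in which all tasks buy, and that remains an equilibrium at price zero.

\emph{Construction.} Apply Lemma~\ref{lem:fixed} to \([-L,0]\). Cell \(0\), written \([-L,b]\), does not buy and has \(u_0\equiv K\). Cells \(1,\dots,N\) buy. For \(1\leq j<N\), let \(u_j(t)\) be the gross gain of task \(t\) from the band of cell \(j\). For cell \(N\), use the band of the union of that cell with its mirror image. Discard cells of zero length and reflect the rest about zero, merging cell \(N\) with its image.

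If \(b=0\), then \eqref{eq:balanced} gives \(K\geq V(0)\), which is false. So \(b<0\). By \eqref{eq:balanced}, task \(b\) gains at least \(K\) from the first buying cell, and exactly \(K\) if \(b>-L\). Every interior cutoff is indifferent, by \eqref{eq:balanced} or by symmetry. By \eqref{eq:across}, gains at the cutoffs rise toward the center. They are therefore all at least \(K>0\), and every cell is shorter than \(\bar\ell\).

\emph{Incentives.} By Lemma~\ref{lem:sorting}(ii), every buyer prefers her own announcement. By Lemma~\ref{lem:sorting}(iii), her gain is at least \(K\), and strictly more in the interior of a cell. The gain from the first buying cell is at least as large at its right endpoint as at \(b\), so by the same lemma it is increasing to the left of \(b\). If \(b>-L\), every \(t<b\) thus gains less than \(K\) from that cell, and hence from any cell. The right side is symmetric. Let the agent interpret any unused announcement after a purchase as one of those in use. Assumption~\ref{ass:idle} rules out effort without a purchase. We have an interval equilibrium for every \(N\).

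\emph{Adoption.} It remains to find an \(N\) for which \(b=-L\) or \(V(b)\leq K\). Suppose instead that \(b>-L\) and \(V(b)>K\) for all \(N\).

Then no buying cell has zero length. Such a cell, located at \(t\), gives task \(t\) the gain \(V(t)\). If \(t=b\), \eqref{eq:balanced} yields \(V(b)\leq K\). If \(t>b\), then \(t\) is the right endpoint of a buying cell of some length \(\ell>0\) and index below \(N\). In that case \eqref{eq:balanced} yields \(u^-(t,0)\leq u^-(t,\ell)\), contrary to \eqref{eq:decreasing}.

By Proposition~\ref{prop:vague}, the first two buying cells therefore have lengths \(\ell_1<\ell_2\leq L/(N-2)\). Along a subsequence \(b\to b^*\). Since \(u^+(b,\ell_1)=K\), we have \(V(b^*)=K<V(0)\), so \(b^*<0\). At the cutoff \(t\) between the two cells,
\[
u^+(t,\ell_2)=u^-(t,\ell_1)<V(t)=u^+(t,0).
\]
But \(\partial_\ell u^+\) is continuous, and at \((b^*,0)\) it equals \(\frac x2[f(b^*+w)-f(b^*-w)]>0\). For large \(N\) this is a contradiction.
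\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
If some cell induces no effort, then none does, since its tasks would otherwise switch. In that case \(K=0\) and \(U=M=0\). So assume all cells are shorter than \(\bar\ell\). Call a maximal string of adjacent cells a \emph{run}. We show that \(U\) varies by at most a factor \(\chi\) on each run.

\emph{Step 1: nearby tasks.} Let \(t\) and \(t'\) be buyers with \(|t-t'|\leq3D\). Task \(t\) can imitate \(t'\), whose band lies within \(4D\) of \(t\). Hence
\begin{equation}
\label{eq:near}
U(t)\geq g(4D)M(t')\geq\frac{g(4D)}{a}\,U(t').
\end{equation}

\emph{Step 2: one cell on a rising density.} Let a run have cutoffs \(t_0<\dots<t_n\). Put \(\ell_i=t_i-t_{i-1}\), \(A_i=A(\ell_i)\), and \(U_i=U(t_i)\). Fix \(i\geq2\) with \(t_{i-1}\leq\theta^*-D\). Then \(\varphi(z)=f(t_{i-1}+z)\) is nondecreasing on \([-D,D]\). Let \(\ell,p,q\) refer to cell \(i\).

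Write \(\langle\varphi\rangle_E\) for the average of \(\varphi\) on an interval \(E\) with weight \(g\). For a nondecreasing function, this average weakly rises when either endpoint moves right. By \eqref{eq:upm} and \eqref{eq:indiff},
\begin{equation}
\label{eq:two}
\frac{U_{i-1}}{A_i}=\langle\varphi\rangle_{[-q,p]},
\qquad
\frac{U_{i-1}}{A_{i-1}}=\langle\varphi\rangle_{[-p(\ell_{i-1}),\,q(\ell_{i-1})]}\leq\langle\varphi\rangle_{[-w,w]} .
\end{equation}
Let \(X=\langle\varphi\rangle_{[-q,p]}-\varphi(-q)\geq0\). We bound the rise in value from above, and the loss of effectiveness from below, in terms of \(X\).

For the first bound, note that \(g(z-\ell)\) and \(g(z)\) both integrate to \(A_i\) over \([-q,p]\). By log-concavity, their ratio there is at most \(\Lambda\equiv g(q)/g(p)\). Hence
\begin{equation}
\label{eq:rise}
U_i-U_{i-1}=\int_{-q}^{p}[g(z-\ell)-g(z)]\,[\varphi(z)-\varphi(-q)]\dd z\leq(\Lambda-1)A_iX .
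\end{equation}

For the second, let \(\lambda\) be the fraction of the \(g\)-weight of \([-w,w]\) that lies to the left of \(-q\). It is positive because \(q<w\). If \(-q<w\), then
\[
\langle\varphi\rangle_{[-w,w]}\leq\lambda\varphi(-q)+(1-\lambda)\langle\varphi\rangle_{[-q,w]}
\leq\langle\varphi\rangle_{[-q,p]}-\lambda X .
\]
If \(-q\geq w\), then \(\lambda=1\) and the outer inequality follows directly from monotonicity. With \eqref{eq:two}, this gives
\begin{equation}
\label{eq:loss}
\lambda X\leq U_{i-1}\Big(\frac1{A_i}-\frac1{A_{i-1}}\Big).
\end{equation}
In particular \(A_i\leq A_{i-1}\). Combining \eqref{eq:rise} and \eqref{eq:loss},
\[
\frac{U_i}{U_{i-1}}-1\leq\frac{\Lambda-1}{\lambda A_{i-1}}\,(A_{i-1}-A_i)\leq\frac{\Lambda-1}{\lambda A(\ell)}\,(A_{i-1}-A_i).
\]

\emph{Step 3: the coefficient is bounded.} The last coefficient is a function of \(\ell\) alone. Since \(p-|q|=\min\{\ell,2r\}\), there are positive constants \(c_1,c_2,c_3\), depending only on \(g\) and \(x\), such that for \(0<\ell<\bar\ell\),
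\[
\Lambda-1\leq c_1\min\{\ell,2r\},
\qquad
A\geq c_2\cdot2r,
\qquad
\lambda\geq\frac{x\min\{w-q,2w\}}{A(0)}\geq c_3\ell .
\]
The first two bounds hold because \(g\) is Lipschitz and bounded away from zero on \([-D,D]\). The last holds because \(q\) is strictly decreasing, with \(q(0)=w\) and \(q'(0)=-1/2\). Finally, \(\max\{\ell,2r\}\geq p>w\). Therefore
\[
\frac{\Lambda-1}{\lambda A}\leq\frac{c_1}{c_2c_3\max\{\ell,2r\}}\leq\frac{c_1}{c_2c_3w}\equiv C ,
\]
which proves \eqref{eq:key}.

\emph{Step 4: a whole run.} Let \(t<t'\) lie in one run. If they share a cell, \eqref{eq:near} applies. Otherwise move from \(t\) to the right endpoint of its cell, then across whole cells, and then to \(t'\). By \eqref{eq:near}, the first and last moves each multiply \(U\) by at most \(a/g(4D)\). The whole cells all have index at least two, and they fall into three consecutive groups.

Across those with left endpoint at most \(\theta^*-D\), \eqref{eq:key} and \(\log y\leq y-1\) show that \(\log U\) rises by at most \(CA(0)\) in total. Those with left endpoint in \((\theta^*-D,\theta^*+D)\) have total length below \(3D\), so together they multiply \(U\) by at most \(a/g(4D)\). The remaining cells have bands to the right of \(\theta^*\), so by \eqref{eq:across} they do not raise \(U\). Thus \(U(t')\leq\chi U(t)\), where
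\[
\chi=\big(a/g(4D)\big)^3\exp(CA(0)).
\]
Reflection preserves the assumptions, so the inequality also holds for \(t'<t\).

\emph{Step 5: conclusion.} Every buyer has \(U\geq K\). If a positive measure of tasks do not buy, each run has an endpoint that borders such tasks. By continuity \(U=K\) there, so \(U\leq\chi K\) on the run. The bounds on \(M\) follow because \(U\leq aM\), while optimality of effort makes the average of \(U\) over a cell at least \(xM\). If all tasks buy, there is one run, and the task that attains the minimum defining \(\varepsilon\) has \(U\leq\varepsilon\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The argument is that \(f\Psi\) is nearly constant along a run. For small \(\sigma\), Assumption~\ref{ass:idle} holds and \(K<V(0)\), so Theorem~\ref{thm:existence} applies. All error terms below are uniform.

\emph{Properties of \(\kappa\).} The \(g\)-weighted mean of \([-q,p]\) is \(\ell\kappa(\ell)/2\). It is positive because \(|q|<p\), and at most the midpoint \(\ell/2\) because \(g\) falls with \(|z|\). Also \(\kappa\to2wx/A(0)\) as \(\ell\to0\), and \(\kappa\to1\) as \(\ell\to\bar\ell\). So \(\kappa\) extends continuously to \([0,\bar\ell]\) with values in \((0,1]\). It follows that \(\Psi\) is strictly decreasing and \(\Psi\leq A/A(0)\).

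\emph{Adjacent cells.} Let cells of lengths \(\sigma\ell\) and \(\sigma\tilde\ell\), with midpoints \(m<\tilde m\), meet at \(t\). Let \(Q\) and \(\tilde Q\) be the probability measures with densities proportional to \(g\) on \([-p(\ell),q(\ell)]\) and \([-q(\tilde\ell),p(\tilde\ell)]\). Indifference says
\[
A(\ell)\int f(t+\sigma z)\dd Q=A(\tilde\ell)\int f(t+\sigma z)\dd\tilde Q .
\]
The total variation distance between \(Q\) and \(\tilde Q\) is \(O(\ell+\tilde\ell)\). This follows from Lemma~\ref{lem:bands} when both lengths are small, and is trivial otherwise. With \(\beta=f'(t)/f(t)\), we have \(f(t+\sigma z)=f(t)[1+\sigma\beta z+o(\sigma)]\) for \(|z|\leq D\). Integrate this against \(\tilde Q-Q\), and use the fact that each integral in the indifference condition is \(f(t)(1+O(\sigma))\). The result is
\[
\log\frac{A(\ell)}{A(\tilde\ell)}=\frac{\sigma\beta}{2}\big[\ell\kappa(\ell)+\tilde\ell\kappa(\tilde\ell)\big]+o(\sigma)(\ell+\tilde\ell).
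\]
In particular \(A(\ell)-A(\tilde\ell)=O(\sigma)\). Since \(A\) is continuous and strictly decreasing on \([0,\bar\ell]\), this gives \(\ell-\tilde\ell=o(1)\). By Cauchy's mean value theorem, \(\log[\Psi(\ell)/\Psi(\tilde\ell)]\) equals the left side divided by \(\kappa\) at an intermediate length. Uniform continuity of \(\kappa\) then yields
\[
\log\frac{\Psi(\ell)}{\Psi(\tilde\ell)}
=\frac{\sigma\beta}{2}(\ell+\tilde\ell)+o(\sigma)(\ell+\tilde\ell)
=\log\frac{f(\tilde m)}{f(m)}+o(\sigma)(\ell+\tilde\ell).
\]
The terms \(\sigma(\ell+\tilde\ell)\) sum to at most \(4L\). Hence \(f(m)\Psi(\ell)\) is constant along a run, up to a factor \(1+o(1)\).

\emph{The constant.} Let a run begin at \(b\) with a cell of length \(\sigma\ell_1\). Then \(U(b)=\sigma A(\ell_1)f(b)(1+o(1))\). Since \(A(0)f(L)<k\), we must have \(b>-L\) for small \(\sigma\). Thus \(U(b)=K\), and
\[
A(\ell_1)f(b)=k+o(1).
\]
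The inequality \(\Psi\leq A/A(0)\) now gives the first claim. In the equilibria of Theorem~\ref{thm:existence} we also have \(V(b)\leq K\), that is, \(A(0)f(b)\leq k+o(1)\). Together with the last display, this forces \(\ell_1\to0\) and \(f(b)\to k/A(0)\), which proves \eqref{eq:law}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For an interval \(I\) of tasks, let \(h_I(\theta)\) be the conditional mean of \(\Delta(t,\theta)\), with \(h_{\{t\}}=\Delta(t,\cdot)\). As an element of \(L^2(\pi)\), it is continuous in the endpoints of \(I\). The quantity \(\int(h_I-x)_+\dd\pi\) is positive for every singleton. By compactness, it is positive for every interval of length at most some \(\delta>0\). Any best response to such an interval involves effort with positive probability.

Choose \(N\) so that any division into \(N+1\) cells has a cell of length at most \(\delta\). We repeat the proof of Lemma~\ref{lem:fixed}, including the responses in the fixed point because they need not be unique. Give each cell a response \(e_j\) in the weakly compact convex set \(\{e\in L^2(\pi):0\leq e\leq1\}\), and put \(u_j(t)=\int\Delta(t,\theta)e_j(\theta)\dd\pi\). This is jointly continuous in \(t\) and \(e_j\). Map lengths as in that proof, and map each response to the maximizers of \(\int[h_Ie-\psi(e)]\dd\pi\) for its cell \(I\).

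The first term of this objective is jointly continuous. The second is concave, weakly upper semicontinuous, and independent of \(I\). The whole correspondence therefore has nonempty convex values and a closed graph. Such a correspondence from a compact convex subset of a Hausdorff locally convex space to itself has a fixed point \citep{Glicksberg1952}. At that point \eqref{eq:balanced} holds.

The cells of positive length satisfy the indifference conditions, so by Lemma~\ref{lem:sorting}(ii) they form an equilibrium, with unused announcements interpreted as used ones. Some cell has length at most \(\delta\) and hence \(u_j>0\). Either it has positive length, or \eqref{eq:balanced} shows that a cell of positive length containing it also yields a positive gain. Since \(\Delta>0\), every task can obtain a positive gain, and so every announcement in use induces effort.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
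For \(L>D\) we have \(\varepsilon\leq2aDf(L-D)\). Since \(f\) is integrable and decreasing on the positive half-line, \(L\varepsilon\to0\) as \(L\to\infty\).

Choose \(L_1>D\) with \(2aDf(L_1-D)<K_0\), and take an equilibrium from Theorem~\ref{thm:existence} for \(L_1\) and \(K_0\). Tasks \(\pm L_1\) cannot recover the price, so the buyers form an interior interval. The incentive argument in the proof of that theorem covers every real \(t\) outside this interval. The same cells therefore form an equilibrium for every \(L\geq L_1\).

In this equilibrium, buyers in the interior of a cell gain strictly more than \(K_0\), and agents in the interior of a band gain strictly from working. Each player's ex ante payoff is thus a positive constant divided by \(L\). At a price \(K\leq\varepsilon\), Theorem~\ref{thm:value} bounds the evaluator's payoff by \(\chi\varepsilon\) and the agent's by \(v\chi\varepsilon\) in every interval equilibrium. Both bounds are \(o(1/L)\).
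\end{proof}

\begin{thebibliography}{99}

\bibitem[Austen-Smith and Banks(2000)]{ASB2000}
Austen-Smith, D., and J.~S. Banks (2000). Cheap talk and burned money. \emph{Journal of Economic Theory} 91, 1--16.

\bibitem[B\'enabou and Tirole(2003)]{BT2003}
B\'enabou, R., and J. Tirole (2003). Intrinsic and extrinsic motivation. \emph{Review of Economic Studies} 70, 489--520.

\bibitem[Chakraborty and Harbaugh(2007)]{CH2007}
Chakraborty, A., and R. Harbaugh (2007). Comparative cheap talk. \emph{Journal of Economic Theory} 132, 70--94.

\bibitem[Che et~al.(2013)]{CDK2013}
Che, Y.-K., W. Dessein, and N. Kartik (2013). Pandering to persuade. \emph{American Economic Review} 103, 47--79.

\bibitem[Chen et~al.(2008)]{CKS2008}
Chen, Y., N. Kartik, and J. Sobel (2008). Selecting cheap-talk equilibria. \emph{Econometrica} 76, 117--136.

\bibitem[Crawford and Sobel(1982)]{CS1982}
Crawford, V.~P., and J. Sobel (1982). Strategic information transmission. \emph{Econometrica} 50, 1431--1451.

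\bibitem[Dilm\'e(2022)]{Dilme2022}
Dilm\'e, F. (2022). Strategic communication with a small conflict of interest. ECONtribute Discussion Paper 148.

\bibitem[Farrell and Gibbons(1989)]{FG1989}
Farrell, J., and R. Gibbons (1989). Cheap talk with two audiences. \emph{American Economic Review} 79, 1214--1223.

\bibitem[Glicksberg(1952)]{Glicksberg1952}
Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

\bibitem[Gordon(2010)]{Gordon2010}
Gordon, S. (2010). On infinite cheap talk equilibria. Working paper, Universit\'e de Montr\'eal.

\bibitem[Izgarshev and Lukyanov(2025)]{IL2025}
Izgarshev, M., and G. Lukyanov (2025). Diagnostic feedback under hidden task difficulty. arXiv preprint.

\bibitem[Karlin(1968)]{Karlin1968}
Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

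\bibitem[Lipnowski and Ravid(2020)]{LR2020}
Lipnowski, E., and D. Ravid (2020). Cheap talk with transparent motives. \emph{Econometrica} 88, 1631--1660.

\bibitem[Melumad and Shibano(1991)]{MS1991}
Melumad, N.~D., and T. Shibano (1991). Communication in settings with no transfers. \emph{RAND Journal of Economics} 22, 173--198.

\bibitem[Meng(2026)]{Meng2026}
Meng, Z. (2026). Cheap talk about an event date: Cramming and credibility. arXiv:2606.22434.

\bibitem[Seidmann(1990)]{Seidmann1990}
Seidmann, D.~J. (1990). Effective cheap talk with conflicting interests. \emph{Journal of Economic Theory} 50, 445--458.

\bibitem[Watson(1996)]{Watson1996}
Watson, J. (1996). Information transmission when the informed party is confused. \emph{Games and Economic Behavior} 12, 143--161.

\end{thebibliography}

\end{document}
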